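# How Much Memory Can Improve the Linear Rate of Deterministic First-Order Methods in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storing past iterates is a common way to steepen the convergence curve of an accelerated method. The exact lower bounds that limit such gains need the dimension $n$ to exceed the number of iterations, so they do not constrain the linear rate on problems of a given size. We study this rate for deterministic methods with unlimited memory, on smooth strongly convex functions with known constants and condition number $\kappa\ge16$. We prove that the best worst-case contraction factor per oracle call, in distance to the minimizer, is $(1-1/\sqrt\kappa)e^{-\Delta}$, where
$$\frac1{6n}e^{-Cn/\sqrt\kappa}\le\Delta\le\frac Cn e^{-n/(7\sqrt\kappa)}$$
for an absolute constant $C$. Memory therefore beats the triple momentum rate in every finite dimension, but by an amount that decays exponentially in $n/\sqrt\kappa$. The upper bound on $\Delta$ also holds for non-smooth composite objectives. For both classes, the oracle complexity at relative accuracy $\varepsilon\le1/\kappa$ is $\Theta(\min\{n,\sqrt\kappa\}\ln(1/\varepsilon))$. Our new method applies to smooth objectives and is economical only in oracle calls.

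## I. Introduction

Accelerated gradient methods are standard tools in large-scale data processing. The estimating sequences framework [1] yields the Fast Gradient Method, and related schemes handle composite objectives with a non-smooth regularizer [2], [3]. These methods compress their history into two or three vectors, and several authors have tried to do better by keeping more of it. Dosti, Vorobyov and Charalambous [4] add to the estimating functions a memory term built from earlier iterates, with the aim of improving the slope of the convergence curve. Other approaches store a bundle of linearizations [5] or optimize each step against the whole history [6], [7]. We ask how much slope *any* use of memory can gain.

In very high dimension the answer is known. Let $\kappa$ be the condition number. The Triple Momentum Method (TMM) [8] and ITEM [9] reduce the distance to the minimizer by the factor $1-1/\sqrt\kappa$ per iteration, asymptotically. Drori and Taylor [10] proved a matching lower bound, and the rate has since been attained for composite objectives [11].

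However, the exact lower bounds [7], [10], [12] use up new orthogonal directions at every oracle call. They stop applying once the number of calls reaches the dimension, whereas a linear rate describes long runs on a problem of fixed size. One experiment in [4], for instance, runs more than 8000 iterations in dimension 1000.

Much less is known in fixed dimension. The bounds of [13] hold there, but only for linear methods with fixed coefficients. For general methods, the best lower bound we know of is that of Nemirovski and Yudin [14, Ch. 7], which falls short of $\min\{n,\sqrt\kappa\}\ln(1/\varepsilon)$ by a logarithmic factor. Cutting-plane methods have a better rate than TMM when $n$ is a small fraction of $\sqrt\kappa$, and they can be combined with acceleration [15]. We know of no method with a better worst-case rate for larger $n$. Superlinear rates of quasi-Newton methods [16] need regularity of the Hessian, which this class does not provide.

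Our results concern deterministic methods, known smoothness and strong convexity constants, and $\kappa\ge16$.

- We prove a lower bound that is valid for every number of iterations in fixed dimension. Its exponent exceeds that of TMM by at most $(C/n)e^{-n/(7\sqrt\kappa)}$. For $\kappa=10^4$ and $n=6000$, no use of memory improves the worst-case slope by more than $0.16\%$.
- For smooth objectives, we construct a method with memory whose rate is strictly better than that of TMM in every dimension. Together with the center-of-gravity method, it matches the lower bound up to the constants in the correction term.
- For smooth and composite objectives, we obtain the oracle complexity $\Theta(\min\{n,\sqrt\kappa\}\ln(1/\varepsilon))$ when $\varepsilon\le1/\kappa$, with no logarithmic gap.
- We show that dimension $O(\sqrt\kappa\ln(2+k/\sqrt\kappa))$ already forces an error of at least $\frac34(1-1/\sqrt\kappa)^k$ after $k$ calls. Earlier constructions need dimension proportional to $k$.

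Section II fixes the model. Sections III and IV present and analyze the method. Section V gives the lower bound and the main theorem, and Section VI discusses limitations. The proofs are collected in the Appendix.

## II. Preliminaries

We minimize
$$F(x)=f(x)+g(x),\qquad x\in\mathbb R^n,$$
where $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $g$ is closed, proper and convex. The problem is *smooth* if $g=0$. The minimizer is $x^*$, the norm is Euclidean, and
$$\kappa=L/\mu\ge16,\qquad s=\kappa^{-1/2}\le\tfrac14,\qquad\rho=1-s.$$

An oracle call returns $f$ and $\nabla f$ at one point and allows one evaluation of a proximal map of $g$. A *method* is any deterministic rule that chooses its queries and its output from the earlier answers. It knows $n$, $\mu$, $L$, its budget, and that $\|x^*\|\le1$. Its storage and arithmetic are unrestricted.

**Definition 1.** Let $\mathcal E_k$ be the infimum, over methods making $k$ calls, of the worst-case distance from the output to $x^*$ on smooth problems. The *optimal exponent* and the *gain from memory* are
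$$r(n,\kappa)=\lim_{k\to\infty}\frac1k\ln\frac1{\mathcal E_k},\qquad\Delta=r(n,\kappa)-\ln\frac1\rho.$$
The corresponding quantities for composite problems are $\mathcal E_k^c$ and $\Delta^c$.

Restarting after a translation and a rescaling gives $\mathcal E_{k+l}\le\mathcal E_k\mathcal E_l$. By Fekete's lemma the limit exists, and
$$\mathcal E_k\ge e^{-r(n,\kappa)k}\quad\text{for every }k.\tag{1}$$
The exponent is non-increasing in $\kappa$, by inclusion of the classes. It is non-increasing in $n$, because a known quadratic can be added in the extra coordinates.

The following bounds are known. The first is that of Prox-ITEM [9], [11], and the second comes from the center-of-gravity method [14].

**Theorem 1.** For all $k\ge1$,
$$\mathcal E_k\le\mathcal E_k^c\le\min\{\sqrt\kappa\,\rho^k,\ 8\kappa^{3/2}e^{-0.45k/n}\}.$$

From now on we scale $f$ so that $\mu=1-s^2$ and $L=s^{-2}-1$. By conjugate duality, the admissible functions $f$ are exactly the Moreau envelopes
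$$f(x)=\min_u\Big\{h(u)+\frac L2\|u-x\|^2\Big\}\tag{2}$$
of closed, proper, $1$-strongly convex functions $h$. The functions $f$ and $h$ have the same minimizer and minimum. The objective in (2) is $s^{-2}$-strongly convex. Its minimizer is $u=x-\nabla f(x)/L$, and $\nabla f(x)\in\partial h(u)$.

## III. Proposed Method

In this section and the next, $g=0$. We measure progress by
$$E(u,z)=\|z-x^*\|^2+D(u),\qquad D(u)=h(u)-h(x^*)-\tfrac12\|u-x^*\|^2.$$
The function $D$ is convex and non-negative, and $D(x^*)=0$.

Let $(u,z)$ be a state with $D(u)<\infty$, let $y$ be a guess of $x^*$, and let $\delta\ge0$. With $b=u-z$, one step is
$$\begin{aligned}x&=z+\frac{\rho^2b+2\delta s(y-z-\rho b)}{1-s^2},&\omega&=x-\frac{\nabla f(x)}\mu-z,\\u^+&=x-\frac{\nabla f(x)}L,&z^+&=z+s\omega+\delta s(y-z).\end{aligned}\tag{3}$$
For $\delta=0$ this is TMM. The step also determines the affine function
$$\Lambda(v)=\langle\omega+b,v-z\rangle-\langle\omega,b\rangle.$$

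**Lemma 1.** There is $S\ge0$ such that
$$E(u^+,z^+)=\rho^2E(u,z)-S-2\delta s\rho\big[\Lambda(y)-\langle b,y-x^*\rangle\big]+\delta^2s^2\|y-z\|^2,\tag{4}$$
$$|\Lambda(x^*)-E(u,z)|\le S/s.\tag{5}$$

The lemma suggests how to use memory. If the slacks $S$ are large, the method is already ahead of its worst-case schedule. If they are small, then (5) is an accurate linear equation for $x^*$. In dimension $n$, such equations cannot keep bringing new information. A good guess $y$ then makes the bracket in (4) positive on average, and the method again gets ahead.

We work in blocks of $N$ steps, with parameters
$$A=10^4,\quad\Gamma=1+ns,\quad M=e^{2A^3\Gamma},\quad N=\lceil A^3\Gamma/s\rceil,\quad P=Ns,\quad\delta=\frac1{100M^2P}.$$
Within a block, the schedule is $V_k=\rho^{2k}V_0$. Write $b_k=u_k-z_k$ and $\ell_k=\Lambda_k/V_k-1$, where $\Lambda_k$ is the affine function of step $k$. The memory is the convex function
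$$U_k(y)=\sum_{j\le k}\beta_j\|y-z_j\|^2+A\Gamma\sum_{j\le k}\frac{\langle b_j,y\rangle}{V_j}+M\sum_{j<k}|\ell_j(y)|\tag{6}$$
on the set
$$\mathcal K_k=\{y:\|y-z_j\|\le2\sqrt{V_j}\text{ for all }j\le k\}.$$
The weights are defined by $\sum_{j\le k}\beta_j=\Gamma/(sV_k)$. Thus $\beta_0V_0=\Gamma/s$, and $0<\beta_jV_j\le2\Gamma$ for $j\ge1$.

**Algorithm 1 (Proposed method).** Set $z_0=0$, $u_0=-\nabla f(0)/L$ and $V_0=\kappa$. Repeat the following block.

1. For $k=0,\dots,N-1$:
   - Let $y_k$ be the mean of the probability density proportional to $e^{-U_k}$ on $\mathcal K_k$.
   - Apply (3) to $(u_k,z_k,y_k)$ and store $\ell_k$.
   - Call the step *long* if $\|z^+-z_k\|^2>16sV_k$. Set $\theta_k=3/4$ for a long step and $\theta_k=1$ otherwise.
   - Set $(u_{k+1},z_{k+1})=(1-\theta_k)(u_k,z_k)+\theta_k(u^+,z^+)$.
2. Output $z_N$ and clear the memory. Replace $(u_0,z_0,V_0)$ by $\big(u_N,z_N,(1-\frac1{200M^2})V_N\big)$.

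The first sum in (6) has the form of the memory term of [4]. Here its role is to keep the density concentrated as the scale shrinks. Taking the mean of a log-concave density protects the guess against inaccurate equations, an idea used for corrupted contextual search in [17].

## IV. Convergence Analysis

Write $E_k=E(u_k,z_k)$. We will show that every block starts with
$$E_0\le V_0,\qquad\|u_0-x^*\|\le30\sqrt{V_0}.\tag{7}$$
Define the lead over the schedule and the two errors of the guess by
$$\phi_k=1-\frac{E_k}{V_k},\qquad\tau_k=\ell_k(y_k),\qquad\chi_k=\frac{\langle b_k,y_k-x^*\rangle}{V_k}.$$

**Lemma 2.** Assume (7), let $1\le K\le N$, and suppose that $E_k\le2V_k$ for all $k<K$. Then the steps $k<K$ are well defined. For each of them there are $\Sigma_k\ge0$ and $\zeta_k\in[0,\delta]$ such that
$$\phi_{k+1}=\phi_k+\Sigma_k+\frac{2\delta s}\rho\,\theta_k(1+\tau_k-\chi_k-\zeta_k),\tag{8}$$
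$$|\chi_k|\le110,\qquad|\ell_k(x^*)|\le|\phi_k|+\frac{2\Sigma_k}s,\qquad sV_k\|\nabla\ell_k\|^2\le600\Big(1+\frac{\Sigma_k}s\Big).\tag{9}$$
Moreover, $\Sigma_k\ge2s$ for a long step.

The next lemma is where the dimension enters. It bounds the errors of the guesses in terms of the slacks and the lead.

**Lemma 3.** Under the assumptions of Lemma 2, let $Y=\sum_{k<K}\Sigma_k+P\max_{k<K}|\phi_k|$. Then
$$s\sum_{k<K}(|\tau_k|+\chi_k)\le\frac P2+MY.$$

**Theorem 2.** On every smooth problem with $\kappa\ge16$, the output $z$ of the $j$-th block of Algorithm 1 uses $1+jN$ gradients and satisfies
$$\|z-x^*\|^2\le\kappa\,\rho^{2jN}\Big(1-\frac1{200M^2}\Big)^j.$$
Consequently, $\Delta\ge s\,e^{-C_1(1+ns)}$ for an absolute constant $C_1$.

## V. Lower Complexity Bounds

We now build a resisting oracle. As in [10], it adds one strongly convex piece per query, and as in [18] it smooths their maximum by infimal convolution. The new feature is that it reuses old directions. Each piece is given a small margin at the eventual minimizer, and this margin absorbs the effect of much later pieces.

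Assume that $m=\lfloor n/6\rfloor\ge5/s$, and set
$$\nu=\rho^m\le e^{-5},\qquad\lambda=\sqrt{\rho^2-35\nu s},\qquad R_k=\lambda^k,\qquad t_k=\sqrt{R_k^2-R_{k+1}^2}.$$
Then $R_{k+m}\le\nu R_k$, $t_{k+m}\le\nu t_k$, and
$$R_k^2\le\frac{t_k^2}s=(1+\rho+35\nu)R_k^2\le\frac94R_k^2.\tag{10}$$

Given unit vectors $e_k$, let $z_0=0$ and $z_{k+1}=z_k-t_ke_k$, and define
$$\begin{aligned}d_k(u)&=\sqrt{\|u-z_k\|^2+R_k^2},\\\Psi_k(u)&=\tfrac12d_k(u)^2+15\nu R_kd_k(u)+\rho R_k^2,\\H_k(u)&=\Psi_k(u)+\frac{t_k}s\langle e_k,u-z_k\rangle.\end{aligned}$$
Each $H_k$ is $1$-strongly convex. The oracle answers the query $x_k$ by using $h_k=\max_{j\le k}H_j$ in (2). Let $u_k$ be the minimizer in (2) for this answer.

We group the indices into *epochs* of length $m$, and write $\bar k=m\lfloor k/m\rfloor$ for the start of the epoch of $k$. The *age* of $i<k$ at time $k$ is $a=\lfloor k/m\rfloor-\lfloor i/m\rfloor$. The oracle chooses $e_k$ according to four rules.

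- **R1.** If $a\le1$, then $e_k\perp e_i$ and $e_k\perp u_i-z_k$.
- **R2.** If $a\ge2$ and $|\langle e_i,z_k-z_{\bar k}\rangle|>a\,t_{\bar k}$, then $e_k\perp e_i$.
- **R3.** If $a\ge2$, then $|\langle e_k,u_i-z_k\rangle|\le2a\|u_i-z_k\|/\sqrt m$.
- **R4.** $\langle e_k,u_k-z_k\rangle\ge-st_k$.

After the last query the construction continues forever, and conditions that involve an undefined $u_i$ are omitted. Two ideas here come from discrepancy theory. Rule R2 freezes nearly violated constraints, as in [19], and R3 is met by a Gaussian volume argument, as in [20].

**Lemma 4.** Whatever the queries are, a unit vector satisfying R1–R4 exists at every step.

**Lemma 5.** The centers converge to a point $z_\infty$ with $\|z_\infty\|\le2$, and
$$|\langle e_i,z_\infty-z_{i+1}\rangle|\le4\nu t_i\quad\text{for all }i.\tag{11}$$
The function $h=\sup_kH_k$ is finite and $1$-strongly convex, and its minimizer is $z_\infty$. Its envelope (2) agrees with all answers of the oracle.

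**Theorem 3.** Let $\kappa\ge16$ and $m=\lfloor n/6\rfloor$.

1. If $m\ge5\sqrt\kappa$, then $\Delta\le35s\rho^m$. Hence, for every $k$,
$$\mathcal E_k\ge\rho^k\exp(-35sk\rho^m).$$
2. If $m<5\sqrt\kappa$, then $r(n,\kappa)\le360/n$.

Combining Theorems 1–3 gives our main result.

**Theorem 4.** There is an absolute constant $C$ such that the following statements hold for deterministic methods, all $n\ge1$ and all $\kappa\ge16$.

1. For smooth problems,
$$\frac1{6n}e^{-Cn/\sqrt\kappa}\le\Delta\le\frac Cn e^{-n/(7\sqrt\kappa)}.$$
2. For composite problems, $0\le\Delta^c\le\Delta$.
3. For either class and $0<\varepsilon\le1/\kappa$, the number of calls needed to guarantee $\|x-x^*\|\le\varepsilon$ is $\Theta(\min\{n,\sqrt\kappa\}\ln(1/\varepsilon))$.
4. If $\lfloor n/6\rfloor\ge\sqrt\kappa\,\big(5+\ln(1+k/\sqrt\kappa)\big)$, then $\mathcal E_k\ge\frac34\rho^k$.

By the first statement, the relative gain in slope on smooth problems, $\Delta/\ln(1/\rho)$, tends to zero if and only if $n/\sqrt\kappa\to\infty$.

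The lower bounds also hold for any fixed, known regularizer that is affine on a ball, such as the $\ell_1$ norm. It suffices to place the starting point and the possible minimizers inside that ball, and to subtract the affine part from $f$.

## VI. Conclusion and Discussion

The worst-case value of memory is governed by the ratio $n/\sqrt\kappa$. When this ratio is large, the optimal linear rate is that of TMM up to an exponentially small correction, however long the method runs. This limits every deterministic construction of estimating sequences with memory, for smooth and composite objectives alike. For smooth objectives the correction is never zero.

Several questions remain. We have not shown that $\Delta^c>0$ in every dimension, and our lower bound does not cover randomized methods. The constants in the two exponents of Theorem 4 are far apart. Finally, Algorithm 1 needs means of log-concave densities, and its guaranteed gain is too small to observe numerically. It establishes an oracle complexity bound and is not meant as a practical solver.

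## Appendix

### Proof of Theorem 1

We recall the argument for the second bound. Let $T=\operatorname{prox}_{g/L}(y-\nabla f(y)/L)$ and $G=L(y-T)$. The standard inequality for the gradient mapping (see [1] and [4, Theorem 1]) is
$$F(x)\ge F(T)+\langle G,x-y\rangle+\frac1{2L}\|G\|^2+\frac\mu2\|x-y\|^2.$$
At $x=x^*$ it gives
$$\langle G,y-x^*\rangle\ge\frac1{2L}\|G\|^2+\frac\mu2\|y-x^*\|^2\ge s\|G\|\|y-x^*\|.$$
Hence $\frac\mu2\|y-x^*\|\le\|G\|\le2L\|y-x^*\|$. If $G=0$ we stop. Otherwise the half-space $\{x:\langle G,x-y\rangle\le0\}$ contains the ball of radius $s\|y-x^*\|$ about $x^*$.

Start from the ball of radius $2$ about the origin and always cut at the centroid. Each cut retains at most a fraction $1-1/e$ of the volume [21]. After $k$ cuts, some query is therefore within $(2/s)e^{-0.45k/n}$ of $x^*$. The query with the smallest $\|G\|$ is at most $4\kappa$ times farther away. ∎

### Proof of Lemma 1

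Put $d=x^*-z$, $v=y-z$ and $p=2\delta s(v-\rho b)$. From (3),
$$u^+-z=\rho^2b+p+s^2\omega.\tag{12}$$
Since $1/\mu-1/L=1$, the vector $d-\omega=\nabla f(x)-(u^+-x^*)$ is a subgradient of $D$ at $u^+$. Thus
$$Q=D(u)-D(u^+)-\langle d-\omega,u-u^+\rangle\ge0,\qquad Q^*=-D(u^+)-\langle d-\omega,x^*-u^+\rangle\ge0.$$
Let $S=\rho^2Q+(1-\rho^2)Q^*$. Using (12) and $s^2+1-\rho^2=2s$,
$$\begin{aligned}D(u^+)&=\rho^2D(u)-S+\langle d-\omega,\ s^2\omega-(1-\rho^2)d+p\rangle\\&=\rho^2E(u,z)-S-\|d-s\omega\|^2+\langle d-\omega,p\rangle.\end{aligned}$$
Adding $\|z^+-x^*\|^2=\|d-s\omega-\delta sv\|^2$ gives
$$E(u^+,z^+)=\rho^2E(u,z)-S-2\delta s\rho\big[\langle\omega,v\rangle+\langle d-\omega,b\rangle\big]+\delta^2s^2\|v\|^2.$$
The bracket equals $\Lambda(y)-\langle b,y-x^*\rangle$, which proves (4). Also,
$$Q^*-Q=\langle d-\omega,b-d\rangle-D(u)=\Lambda(x^*)-E(u,z).$$
Both $\rho^2$ and $1-\rho^2$ are at least $s$, so (5) follows. ∎

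### Proof of Lemma 2

The set $\mathcal K_k$ contains the ball of radius $\frac12\sqrt{V_k}$ about $x^*$. Hence $y_k$ is defined, and $\|y_k-z_k\|\le2\sqrt{V_k}$.

By (3) and (12),
$$u_{k+1}=u_k-\alpha_kb_k+\theta_k\delta s(2-s)(y_k-z_k)+s(z_{k+1}-z_k),$$
where $\alpha_k=\theta_k(1-\rho^2+2\delta s\rho)\in[1.3s,\,2.02s]$. If $E_k\le2V_k$ and $E_{k+1}\le2V_{k+1}$, this implies
$$\|u_{k+1}-x^*\|\le(1-1.3s)\|u_k-x^*\|+6s\sqrt{V_k}.$$
By induction from (7), whenever $E_j\le2V_j$ for all $j\le k$,
$$\|u_k-x^*\|\le(20+10e^{-0.3sk})\sqrt{V_k}.\tag{13}$$
For $k<K$ we get $\|b_k\|\le31.5\sqrt{V_k}$ and $|\chi_k|\le31.5(2+\sqrt2)\le110$.

Write $E^+=E(u^+,z^+)$. In a long step, convexity of $D$ gives
$$\begin{aligned}E_{k+1}&\le\tfrac14E_k+\tfrac34E^+-\tfrac3{16}\|z^+-z_k\|^2\\&\le\rho^2E_k+\tfrac34(E^+-\rho^2E_k)-\tfrac18\|z^+-z_k\|^2,\end{aligned}$$
because $\frac14(1-\rho^2)E_k\le sV_k\le\frac1{16}\|z^+-z_k\|^2$. In any other step, $E_{k+1}=E^+$.

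Set $\zeta_k=\delta s\|y_k-z_k\|^2/(2\rho V_k)\le\delta$, and define $\Sigma_k$ by (8). Let $S_k$ be the slack of Lemma 1 at step $k$. Substituting (4) and using $V_{k+1}\le V_k$ yields
$$V_k\Sigma_k\ge\tfrac34S_k+\tfrac18\|z^+-z_k\|^2\,\mathbf 1\{\text{step }k\text{ is long}\}.$$
Thus $\Sigma_k\ge0$, and $\Sigma_k\ge2s$ in a long step. With (5), the same inequality gives the bound on $\ell_k(x^*)$.

It also gives $\|z^+-z_k\|^2\le(16s+8\Sigma_k)V_k$ in every step. Since
$$V_k\|\nabla\ell_k\|=\|\omega+b_k\|\le\|z^+-z_k\|/s+32\sqrt{V_k},$$
we obtain $sV_k\|\nabla\ell_k\|^2\le32+16\Sigma_k/s+2048s\le600(1+\Sigma_k/s)$. ∎

### Proof of Lemma 3

We use two known facts about log-concave densities.

- If $y$ has an $\alpha$-strongly log-concave density on a convex set, then $\mathbb Ee^{\langle\xi,y-\mathbb Ey\rangle}\le e^{\|\xi\|^2/(2\alpha)}$. This follows from the Brascamp–Lieb variance bound [22], applied to the exponentially tilted densities.
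- A log-concave density $p$ on $\mathbb R$ with mean $\tau$ satisfies $\max p\le e\,p(\tau)$ [23]. Hence $p\ge p(t)/e$ between $t$ and $\tau$, and so $p(t)|t-\tau|\le e$.

Replace $\langle b_j,y\rangle$ by $\langle b_j,y-x^*\rangle$ in (6), which does not change $y_k$. Define
$$Z_k=\int_{\mathcal K_k}e^{-U_k},\qquad Z_k'=\int_{\mathcal K_k}e^{-U_k-M|\ell_k|},\qquad Z_{-1}'=\int_{\mathbb R^n}e^{-\beta_0\|y-z_0\|^2}dy=\Big(\frac{\pi sV_0}\Gamma\Big)^{n/2}.$$

*Step 1: a poor guess removes mass.* Let $\mathbb E$ refer to the density that defines $y_k$. By Jensen's inequality,
$$Z_{k-1}'/Z_k\ge\mathbb Ee^{A\Gamma\langle b_k,y-x^*\rangle/V_k}\ge e^{A\Gamma\chi_k}.\tag{14}$$
The variable $X=\ell_k(y)$ is log-concave with mean $\tau_k$, and $Z_k'/Z_k=\mathbb Ee^{-M|X|}$. We claim that
$$\ln(Z_k/Z_k')\ge A\Gamma\big(|\tau_k|-\tfrac14-A^2\Sigma_k/s\big).\tag{15}$$
This is clear if $|\tau_k|\le\frac14$.

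Suppose that $\frac14<|\tau_k|\le A^2$. By the second fact, the density of $X$ is at most $2e/|\tau_k|$ on $[-|\tau_k|/2,|\tau_k|/2]$. Therefore
$$\mathbb Ee^{-M|X|}\le e^{-M|\tau_k|/2}+\frac{4e}{M|\tau_k|}\le\frac{48}M\le e^{-A^3\Gamma}.$$
This bound also holds if $X$ is constant, and it implies (15).

Suppose that $|\tau_k|>A^2$. The function $U_k$ is $2\Gamma/(sV_k)$-strongly convex, and $M\ge2A\Gamma$. The first fact and (9) give
$$\ln\mathbb Ee^{-M|X|}\le\ln\mathbb Ee^{-2A\Gamma\operatorname{sgn}(\tau_k)X}\le-2A\Gamma|\tau_k|+600A^2\Gamma(1+\Sigma_k/s).$$
Since $600\le A$, this again implies (15).

*Step 2: mass remains near $x^*$.* Let $B$ be the ball about $x^*$ of radius $\eta=M^{-1}\sqrt{nsV_N/\Gamma}$. Since $\eta\le\frac12\sqrt{V_N}$, it lies in $\mathcal K_{K-1}$. It contains a cube of side $2\eta/\sqrt n$, so
$$\operatorname{vol}B\ge Z_{-1}'(\rho^N/M)^n.$$
On $B$, the first sum in (6) is at most $4\Gamma/s+8\Gamma N\le12\Gamma N$. The second sum has average zero over $B$. By (9), the average of $M|\ell_k|$ is at most
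$$M|\ell_k(x^*)|+M\eta\|\nabla\ell_k\|/\sqrt n\le M|\ell_k(x^*)|+600(1+\Sigma_k/s).$$
Jensen's inequality and $\ln(1/\rho)\le2s$ now give
$$\ln\frac{Z_{-1}'}{Z_{K-1}'}\le n\ln M+614\Gamma N+\sum_{k<K}\Big(M|\ell_k(x^*)|+\frac{600\Sigma_k}s\Big).$$
Since $N\ge A^3n$, the first two terms add up to at most $616\Gamma N\le A\Gamma N/4$.

Finally, sum (15) and the logarithm of (14) over $k<K$, compare with the last display, and divide by $A\Gamma$. Using (9),
$$\sum_{k<K}(|\tau_k|+\chi_k)\le\frac N2+\Big(A^2+1+\frac{2M}A\Big)\sum_{k<K}\frac{\Sigma_k}s+MN\max_{k<K}|\phi_k|.$$
The coefficient in parentheses is at most $M$. Multiplying by $s$ completes the proof. ∎

### Proof of Theorem 2

Initially $\|u_0-x^*\|\le1$ and $D(u_0)\le f(0)-f(x^*)\le L/2$, so (7) holds for the first block.

Consider any block that satisfies (7), and assume that $E_k\le2V_k$ for $k<K$. Put
$$\Sigma=\sum_{k<K}\Sigma_k,\qquad\delta'=\frac{2\delta}\rho\in[2\delta,3\delta],\qquad W_k=\theta_k(1+\tau_k-\chi_k-\zeta_k).$$
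By Lemma 2, $|\chi_k|\le110$ and $1-\theta_k\le\Sigma_k/(8s)$. Hence
$$W_k\ge1-\delta-(|\tau_k|+\chi_k)-14\Sigma_k/s,\qquad|W_k|\le221+(|\tau_k|+\chi_k).$$
Lemma 3 then gives
$$s\sum_{k<K}W_k\ge Ks-(\tfrac12+\delta)P-2MY,\qquad s\sum_{k<K}|W_k|\le M(P+Y).\tag{16}$$

Since $\phi_0\ge0$, equation (8) and the second inequality in (16) imply
$$\max_{k<K}|\phi_k|\le\phi_0+\Sigma+\delta'M(P+Y).$$
We substitute this into the definition of $Y$. As $P\ge1$ and $\delta'MP\le\frac12$, we obtain
$$Y\le4P(\phi_0+\Sigma)+2\delta'MP^2.$$
Now (8) and the first inequality in (16) give
$$\phi_K\ge(1-8\delta'MP)(\phi_0+\Sigma)+\delta'\Big(Ks-\big(\tfrac12+\delta+4\delta'M^2P\big)P\Big)\ge\delta'\big(Ks-\tfrac34P\big).$$

In particular $\phi_K\ge-1$, that is, $E_K\le2V_K$. By induction the estimate holds for every $K\le N$. At $K=N$ it gives
$$\phi_N\ge\frac{\delta P}2=\frac1{200M^2}.$$
By (13), $\|u_N-x^*\|\le21\sqrt{V_N}$. Hence the next block also satisfies (7), and the error bound follows.

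Consequently $\Delta\ge1/(400M^2N)$. Since $N\le2A^3\Gamma/s$, this is at least $se^{-C_1\Gamma}$. ∎

### Proof of Lemma 4

*Rules R1 and R2.* Rule R1 imposes fewer than $4m$ linear conditions. By R1 at earlier steps, the directions within an epoch are orthonormal, so $\|z_k-z_{\bar k}\|\le R_{\bar k}$. By Bessel's inequality and (10), at most $R_{\bar k}^2/(a\,t_{\bar k})^2\le1/(a^2s)$ indices of age $a$ trigger R2. Their total number is at most $1/s\le m$. Thus R1 and R2 hold on some subspace of dimension $m$.

*Rule R3.* Let $\xi$ be a standard Gaussian vector in that subspace. Šidák's inequality [24] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. There are $m$ indices of each age. Hence the inequalities $|\langle\xi,u_i-z_k\rangle|\le a\|u_i-z_k\|$, for all $i$ of age $a\ge2$, hold together with probability at least
$$\prod_{a\ge2}(1-e^{-a^2/2})^m\ge0.85^m.$$
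On the other hand,
$$\Pr(\|\xi\|^2\le m/4)\le e^{3m/8}\,\mathbb Ee^{-3\|\xi\|^2/2}=(e^{3/8}/2)^m<0.73^m.$$
So some $\xi$ satisfies all these inequalities and has $\|\xi\|>\sqrt m/2$. With $e=\xi/\|\xi\|$, both $e$ and $-e$ satisfy R1–R3.

*Rule R4.* Let $u^\pm$ be the point $u_k$ produced by the choice $e_k=\pm e$, and put $\alpha_\pm=\mp\langle e,u^\pm-z_k\rangle$. We must show that $\min\{\alpha_+,\alpha_-\}\le st_k$, so we may assume that both are positive. With $h_{-1}=-\infty$, define
$$J(u,v)=\max\Big\{h_{k-1}(u),\ \Psi_k(u)+\frac{t_k}sv\Big\}+\frac L2\|u-x_k\|^2.$$
The function $J(u,v)-\|u\|^2/(2s^2)$ is jointly convex, and $J$ is $(t_k/s)$-Lipschitz in $v$. Set
$$\theta=\frac{\alpha_-}{\alpha_++\alpha_-},\qquad\bar u=\theta u^++(1-\theta)u^-,\qquad\bar J=\theta J(u^+,-\alpha_+)+(1-\theta)J(u^-,-\alpha_-).$$
Let $w=\|u^+-u^-\|$, so that $w\ge\alpha_++\alpha_-$.

Since $\langle e,\bar u-z_k\rangle=0$, the two objectives minimized by $u^+$ and $u^-$ both take the value $J(\bar u,0)$ at $\bar u$. Averaging their strong convexity inequalities with weights $\theta$ and $1-\theta$ gives
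$$J(\bar u,0)\ge\bar J+\frac{\theta(1-\theta)w^2}{2s^2}.$$
Joint convexity and the Lipschitz bound give
$$J(\bar u,0)\le\bar J-\frac{\theta(1-\theta)w^2}{2s^2}+\frac{2t_k}s\,\theta(1-\theta)(\alpha_++\alpha_-).$$
Hence $w^2\le2st_k(\alpha_++\alpha_-)$, and so $\alpha_++\alpha_-\le2st_k$. ∎

### Proof of Lemma 5

Fix $i$. If $i$ has age $a\ge2$ at time $k$, then $\bar k\ge i+1+(a-1)m$. Therefore
$$R_{\bar k}\le\nu^{a-1}R_{i+1},\qquad t_{\bar k}\le\nu^{a-1}t_i.\tag{17}$$

*The minimizer.* During the epoch that starts at $\bar k$, the center moves by at most $R_{\bar k}$. The directions in two consecutive epochs are orthonormal. Thus $z_\infty$ exists, and
$$\|z_\infty-z_i\|\le R_i\Big(1+\sum_{a\ge2}\nu^{a-1}\Big)\le(1+2\nu)R_i.$$

After step $i$, the center does not move along $e_i$ while $i$ has age at most one. In an epoch where its age is $a\ge2$, rule R2 stops this movement as soon as it exceeds $a\,t_{\bar k}$. The movement in that epoch is therefore at most $(a+1)t_{\bar k}$. Since $\sum_{a\ge2}(a+1)\nu^{a-1}\le4\nu$, we obtain (11).

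We now have $d_i(z_\infty)^2\le(2+5\nu)R_i^2\le\frac94R_i^2$ and $\langle e_i,z_\infty-z_i\rangle\le-(1-4\nu)t_i$. By (10),
$$\frac{H_i(z_\infty)}{R_i^2}\le1+2.5\nu+22.5\nu+\rho-(1-4\nu)(1+\rho+35\nu)\le-\nu.$$
Also, $H_k(u)\to\frac12\|u-z_\infty\|^2$ for every $u$. Hence $h$ is finite and non-negative, and $h(z_\infty)=0$. As a supremum of $1$-strongly convex functions, $h$ is $1$-strongly convex.

*Consistency.* It suffices to show that $H_k(u_i)\le H_i(u_i)$ for all $k>i$. Then $h\ge h_i$, with equality at $u_i$, so (2) at $x_i$ has the same minimizer and value for $h$ as for $h_i$.

Evaluate all functions at $u_i$, and put $v_k=\langle e_k,u_i-z_k\rangle$. Then
$$d_{k+1}^2=d_k^2+2t_kv_k,\qquad d_{k+1}\le d_k+t_k\max\{v_k,0\}/d_k.\tag{18}$$
Since $d_i\ge R_i$, it follows that
$$\Psi_{i+1}-H_i\le-\frac\rho st_iv_i+15\nu t_i\max\{v_i,0\}-\rho t_i^2\le0.$$
The last inequality uses $15\nu\le\rho/s$ when $v_i\ge0$, and R4 when $v_i<0$. It remains to prove that $H_k\le\Psi_{i+1}$ for $k>i$.

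Write $d=d_{i+1}$ and $R=R_{i+1}\le d$. While $i$ has age at most one, R1 gives $v_k=0$. Thus $d_k=d$ and $H_k=\Psi_k\le\Psi_{i+1}$.

At age $a\ge2$, rule R3 gives $|v_k|\le2ad_k/\sqrt m$. By the Cauchy–Schwarz inequality, the numbers $t_k$ in one epoch add up to at most $\sqrt m\,R_{\bar k}$. By (17) and (18),
$$d_k\le d+R\sum_{a\ge2}2a\nu^{a-1}\le d+5\nu R.$$
Hence $\frac12d_k^2\le\frac12d^2+6\nu Rd$. Furthermore, by (10) and (17),
$$15\nu R_kd_k+\frac{t_k}s|v_k|\le\Big(15\nu+\frac{3a}{\sqrt{ms}}\Big)\nu^{a-1}Rd_k\le7\nu Rd_k\le8\nu Rd.$$
Therefore $H_k\le\frac12d^2+14\nu Rd+\rho R^2\le\Psi_{i+1}$. ∎

### Proof of Theorem 3

*Part 1.* Run the oracle against a method that makes $K$ calls and is scaled for the bound $\|x^*\|\le2$. At step $K$ there is no query, so both signs of $e_K$ are allowed. Complete the construction with each sign.

By Lemma 5, the two resulting functions give the same answers, so the method returns the same point for both. By (11), their minimizers are at least $2(1-4\nu)t_K\ge t_K$ apart. After rescaling,
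$$\mathcal E_K\ge t_K/4\ge\sqrt s\,\lambda^K/4.$$
Thus $r(n,\kappa)\le\ln(1/\lambda)$, and
$$\Delta\le\frac12\ln\frac{\rho^2}{\lambda^2}\le\frac{35\nu s}{2\lambda^2}\le35\nu s,$$
because $\lambda^2\ge\frac12$. The bound for every $k$ follows from (1).

*Part 2.* If $m\ge20$, apply Part 1 with the smaller condition number $(m/5)^2\ge16$. By monotonicity, $r(n,\kappa)\le10/m\le360/n$.

If $m<20$, then $n<120$, and it suffices to show that $r(1,\kappa)\le\ln20<3$. We use functions on $\mathbb R$ whose derivative has slopes in $[1,3]$. Fix a $1$-Lipschitz function $\beta$ that is supported in $[-1,1]$, has integral zero, and equals $\frac1{10}$ on $[-\frac1{10},\frac1{10}]$.

Start with $f(x)=x^2$ and $c_0=0$, and let $\eta_k=20^{-k}$. The oracle keeps $f'(x)=2(x-c_k)$ on the interval $I_k=(c_k-\eta_k,c_k+\eta_k)$, which contains no earlier query. Before answering a query, it adds $\mp\eta_k\beta((x-c_k)/\eta_k)$ to $f'$ and sets $c_{k+1}=c_k\pm\eta_k/20$. It chooses the sign for which the query lies outside $I_{k+1}$.

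This leaves $f$ unchanged outside $I_k$ and keeps the slopes in $[1,3]$. After the last call both signs remain possible, so $\mathcal E_K\ge20^{-K-1}$. ∎

### Proof of Theorem 4

*Statement 1.* Let $m=\lfloor n/6\rfloor$. If $ms\ge5$, Theorem 3 gives $\Delta\le35se^{s-ns/6}\le(C/n)e^{-ns/7}$. Otherwise $ns<32$ and $\Delta\le360/n$, which gives the same bound for a suitable $C$.

For the lower bound, note that $\ln(1/\rho)\le4s/3$. If $ns\le\frac16$, Theorem 1 gives $\Delta\ge0.45/n-4s/3\ge1/(6n)$. If $ns>\frac16$, Theorem 2 gives $\Delta\ge e^{-7C_1ns}/(6n)$.

*Statement 2.* This follows from $\mathcal E_k\le\mathcal E_k^c\le\sqrt\kappa\,\rho^k$.

*Statement 3.* Theorem 1 gives the upper bound when $\varepsilon\le1/\kappa$. The lower bound follows from (1) and $r(n,\kappa)\le4s/3+C/n$.

*Statement 4.* The assumption gives $35sk\rho^m\le35e^{-5}<\ln\frac43$, and Theorem 3 applies. ∎
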